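\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\Ball}{\mathbb B}
\newcommand{\ent}{\operatorname{ent}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\bf Limit cycles are the smallest attractors of almost every periodically stabilizable switched affine system with additive uncertainty and long input delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the smallest attractor that a controller can impose on an uncertain discrete-time switched affine system whose switching input is delayed. Size is measured by a fixed criterion, such as the worst-case distance to a reference in a given norm. Suppose that some periodic switching is stable and that every mode carries a nontrivial bounded additive uncertainty, of any size. We prove that, in any dimension and for an open set of full Lebesgue measure of such nominal systems, a single robust limit cycle is exactly optimal among all causal controllers once the delay exceeds a finite threshold. Every nearly optimal controller ends up following this cycle, and both facts persist under small uncertainties on the state matrices. If the modes are stable under arbitrary switching and all uncertainties are small, the same holds for every delay, and the min-switching predictive law attains the optimum. By contrast, on an open set of planar systems with unstable modes, every static function of the nominal prediction yields an attractor that grows exponentially with the delay. A scalar example shows that neither the delay threshold nor the exceptional set can be removed.
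\end{abstract}

\section{Introduction}
Switched affine systems model plants, such as power converters, that are controlled by selecting one of finitely many modes. Their state cannot in general be held at a prescribed point, so a design is judged by the size of the set to which the trajectories converge.

An established approach selects a periodic sequence of modes and stabilizes the associated limit cycle. This has been done with time-dependent switching rules \cite{egidio}, with time-invariant min-switching laws that tolerate uncertainties \cite{serieye}, and with model predictive control \cite{xu}. Recently, Portilla, Albea and Seuret \cite{portilla} treated uncertain systems with a unitary input delay. For a given cycle, they combine a nominal predictor with a min-switching law and minimize an ellipsoidal estimate of the attractor. They leave large delays open.

In these works the cycle is prescribed, or is optimized over a limited range of periods. This leaves a basic question: is a limit cycle the right target? Longer and longer cycles might keep improving the attractor. An aperiodic sequence, or a controller that reacts to the uncertainty, might beat all of them. Section~\ref{sec:example} shows that both of these competitors can win, even for a scalar system.

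Related questions have been studied in dynamical systems. For time averages, Hunt and Ott \cite{hunt} conjectured that optimal orbits are typically periodic. Versions of this have been proved for typical cost functions \cite{contreras,gao,hao}. The closest earlier result is due to Moreira \cite{moreira}. For a horseshoe on a surface and a dense set of smooth functions, he shows that the smallest peak value along an orbit is isolated and is attained on a periodic orbit. His proof uses the dimension theory of surface horseshoes and perturbs the function separately on disjoint pieces. In control, the criterion is imposed and only the finitely many coefficients of the plant may vary. Moreover, the reachable sets of different switching sequences overlap, and feedback is available. Asymptotic periodicity is also known for almost every member of certain families of piecewise contractions \cite{gaivao}, but there the switching rule is given and nothing is optimized.

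In this work, we show that a limit cycle is the right target for almost every system, in two situations (Theorem~\ref{th:main}). The first is that of a long delay and an additive uncertainty of any size. Unstable modes are then allowed, provided that some cycle is stable, every mode is uncertain and the criterion has bounded sublevel sets. The second is that of an arbitrary delay, zero included, with small uncertainties and modes that are stable under arbitrary switching. In both, the optimal cycle is unique, and a sufficiently small uncertainty on the state matrices is tolerated. We then show that the predictive law of \cite{portilla} is exactly optimal in the second situation, whereas all static predictive laws can fail in the first (Theorem~\ref{th:pred}).

The outline of the proof follows \cite{moreira}: the set of optimal sequences is small, the criterion separates its elements, and a closing argument gives periodicity. Varying the affine terms goes back to Falconer \cite{falconer}. The main new ingredients are a bound on near-ties that is uniform in the length of the common history (Lemma~\ref{lem:tie}), and an entropy inequality that improves on itself (Lemma~\ref{lem:entropy}). Together they remove any need for strong contraction, low dimension or a smooth criterion.

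\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or its induced norm, $\Ball$ is the closed unit ball, and $\|x\|_P=\sqrt{x^\top Px}$. Sums of sets are Minkowski sums, and $\max g(Z)=\max_{x\in Z}g(x)$. A word $u$ is a finite sequence of modes, of length $|u|$. The factors of a sequence $a$ are the words $a_{i..j}=a_i\cdots a_j$. A word $u$ has period $p\ge1$ if $u_{i+p}=u_i$ whenever both are defined. The letter $C$ denotes a positive constant that may change from line to line.

\section{Problem formulation}
\subsection{Uncertain switched affine systems with input delay}
Consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=(A_{\sigma_k}+\delta A_k)x_k+B_{\sigma_k}+\delta B_k,\qquad [\delta A_k,\delta B_k]\in\mathcal U_{\sigma_k},\\
\sigma_{k+h}&=\kappa_k(x_0,\dots,x_k,\sigma_0,\dots,\sigma_{h-1}),
\end{aligned}
\end{equation}
with state $x_k\in\R^n$, mode $\sigma_k\in\K=\{1,\dots,K\}$ and delay $h\ge0$. The initial condition is $(x_0,\sigma_0,\dots,\sigma_{h-1})$. The controller $\kappa=(\kappa_k)_{k\ge0}$ is an arbitrary sequence of maps. We call $(A,B)=(A_j,B_j)_{j\in\K}$ the \emph{nominal data}.

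The uncertainty is time-varying, and the sets $\mathcal U_j$ are nonempty and compact, for instance polytopes. Throughout, we fix nonempty compact sets $W_j\subset\R^n$ describing its additive part. The uncertainty is \emph{$\varepsilon$-close to $W$} if each $\mathcal U_j$ is within Hausdorff distance $\varepsilon$ of $\{0\}\times W_j$, for the norm $\max(\|\delta A\|,\|\delta B\|)$. The case $\varepsilon=0$ is the purely additive one.

We also fix a convex function $g:\R^n\to\R$ that is not constant on any ball. Examples are the distance to a reference state in any norm, and the absolute tracking error of a scalar output. By convexity, $g$ has no local maximum. The size of the closed-loop attractor and its best value are
\begin{equation}\label{eq:J}
J(\kappa)=\sup_{x_0,\sigma_0,\dots,\sigma_{h-1}}\ \limsup_{k\to\infty}\ \sup_{\delta A,\delta B}\ g(x_k),\qquad J_h=\inf_\kappa J(\kappa).
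\end{equation}

\subsection{Robust limit cycles}\label{sec:cycles}
A cycle is a periodic map $\nu:\mathbb Z\to\K$, with minimal period $N_\nu$. It is \emph{stable} if $A_{\nu(N_\nu)}\cdots A_{\nu(1)}$ is Schur stable. In that case \cite{egidio,serieye}, there are $N_\nu$-periodic vectors $\rho_i$ and matrices $P_i\succ0$ such that
\begin{equation}\label{eq:lmi}
\rho_{i+1}=A_{\nu(i)}\rho_i+B_{\nu(i)},\qquad A_{\nu(i)}^\top P_{i+1}A_{\nu(i)}\prec P_i .
\end{equation}
For small $\varepsilon$, the inequality also holds, uniformly, for the perturbed matrices. The contraction principle in the Hausdorff metric then gives unique $N_\nu$-periodic nonempty compact sets with
\[
\mathcal L_{i+1}=\{(A_{\nu(i)}+\delta A)x+B_{\nu(i)}+\delta B:\ x\in\mathcal L_i,\ [\delta A,\delta B]\in\mathcal U_{\nu(i)}\}.
\]
They form the smallest closed robust limit cycle of $\nu$ in the sense of \cite{serieye}. They depend continuously on the nominal data and on the sets $\mathcal U_j$. Under the switching $\nu$, the sets reachable from any nonempty bounded set converge to them. Hence the open-loop controller that plays $\nu$ achieves
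\[
J(\nu):=\max_i\ \max g(\mathcal L_i)
\]
for every delay.

\subsection{Control objectives}
\begin{assumption}\label{ass}
At least one of the following holds.
\begin{itemize}
\item[(S)] The modes are stable under arbitrary switching: for some $N$, all products $A_{j_1}\cdots A_{j_N}$ have norm less than $1$.
\item[(U)] Some cycle is stable, the sublevel sets of $g$ are bounded, and for all $j_1,\dots,j_n\in\K$ the convex hull of $W_{j_1}+A_{j_1}W_{j_2}+\dots+A_{j_1}\cdots A_{j_{n-1}}W_{j_n}$ has nonempty interior.
\end{itemize}
\end{assumption}
The nominal data satisfying Assumption~\ref{ass} form an open set $\mathcal P\subset\R^{Kn(n+1)}$. Under (U), all modes may be unstable.

\begin{remark}\label{rem:generic}
A stable cycle is the standing assumption of \cite{portilla}. The last condition in (U) holds for almost every $A$ as soon as no $W_j$ is a single point. Indeed, let $\omega_j\ne0$ be a difference of two points of $W_j$. It suffices that the polynomial $\det[\omega_{j_1},A_{j_1}\omega_{j_2},\dots,A_{j_1}\cdots A_{j_{n-1}}\omega_{j_n}]$ in $A$ is not identically zero. Take a basis in which no $\omega_j$ has a zero coordinate, and let all $A_j$ equal one diagonal matrix. The $n!$ terms of the determinant are then distinct nonzero monomials in the diagonal entries.
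\end{remark}

Under Assumption~\ref{ass}, the objectives are:
\begin{itemize}
\item to decide whether $J_h=J(\nu)$ for some cycle $\nu$, with no bound imposed on its period;
\item to decide whether a law based on the nominal prediction of the state attains $J_h$.
\end{itemize}

\subsection{Autonomous symbolic model}
A \emph{past} is an infinite sequence of modes $a=a_1a_2\cdots$, listed from the most recent one. Pasts carry the product topology and the shift $Ta=a_2a_3\cdots$. A \emph{subshift} is a nonempty closed set $Y$ of pasts with $TY\subset Y$. Its factors are those of its elements, and its entropy is
\[
\ent Y=\lim_{k\to\infty}\tfrac1k\log\#\{\text{factors of $Y$ of length }k\}.
\]
It is of \emph{finite type} if it is defined by a list of allowed factors of one length.

For a word $u$, let $A_u=A_{u_1}\cdots A_{u_{|u|}}$, with $A_u=I$ if $u$ is empty, and
\[
\pi_u=\sum_{i=1}^{|u|}A_{u_{1..i-1}}B_{u_i},\qquad E_u=\sum_{i=1}^{|u|}A_{u_{1..i-1}}W_{u_i}.
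\]
For $\varepsilon=0$, playing $u$ from its last letter to its first sends $x$ to the set $\pi_u+E_u+A_ux$.

Let $\Sigma_N$ be the set of pasts all of whose factors $u$ of length $N$ satisfy $\|A_u\|\le1/2$, and let $\mathcal S=\bigcup_{N\ge1}\Sigma_N$. For $a\in\mathcal S$, the sets $\pi_{a_{1..k}}+E_{a_{1..k}}$ converge to a compact set $R_a$, uniformly on each $\Sigma_N$. Whenever $ua\in\mathcal S$,
\begin{equation}\label{eq:R}
R_{ua}=\pi_u+E_u+A_uR_a .
\end{equation}
Define
\[
f(a)=\max g(R_a),\quad F(a)=\sup_{i\ge0}f(T^ia),\quad J^*=\inf_{\mathcal S}F,\quad X=\{a\in\mathcal S:F(a)=J^*\}.
\]
The function $f$ is continuous on each $\Sigma_N$. The periodic pasts in $\mathcal S$ are the stable cycles read backward, and for them $F$ equals the value of $J(\nu)$ at $\varepsilon=0$.

\begin{lemma}\label{lem:contract}
Under Assumption~\ref{ass}, for every $D>0$ there is $N$ such that $\Sigma_N$ contains every past whose factors $u$ all satisfy $\operatorname{diam}E_u\le D$. Moreover, $X$ is a subshift contained in some $\Sigma_N$.
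\end{lemma}
\begin{proof}
Under (S), some $\Sigma_N$ contains all pasts. Under (U), we use an argument of Datko type. Choose $r>0$ such that the convex hull of $E_u$ contains a ball of radius $r$ whenever $|u|=n$. Let $a$ be a past as in the statement, let $y\in\R^n$, and put $y_i=A_{a_{1..in}}^\top y$ and $S_i=\sum_{l\ge i}\|y_l\|$. Widths are additive under Minkowski sums. Taking the width of $E_{a_{in+1..ln}}$ along $y_i$ and letting $l\to\infty$ gives $2rS_i\le D\|y_i\|$. With $\mu=\max(2,D/(2r))$, we get
\[
S_{i+1}=S_i-\|y_i\|\le(1-1/\mu)S_i,\qquad\text{hence}\qquad \|A_{a_{1..in}}\|\le\mu(1-1/\mu)^i .
\]
The same holds for all shifts of $a$, which proves the first claim.

In both cases $J^*$ is finite. If $F(a)\le J^*+1$ and $u$ is a factor of $a$, then \eqref{eq:R} places a translate of $E_u$ in $\{g\le J^*+1\}$, which is bounded under (U). So $\{F\le J^*+1\}$ lies in one compact set $\Sigma_N$, on which $F$ is lower semicontinuous. Thus $X$ is nonempty and closed. Finally, $F(Ta)\le F(a)$ gives $TX\subset X$.
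\end{proof}

\begin{definition}
Nominal data in $\mathcal P$ are \emph{locked} if there are a periodic past $a\in X$ and an integer $L$ such that $T^LX\subset\{T^ia:i\ge0\}$. We then say that they are locked on the stable cycle $\nu$ corresponding to $a$.
\end{definition}

\section{Optimality of robust limit cycles}
\subsection{Ties between switching sequences}\label{sec:ties}
Fix invertible matrices $A_j^0$, a number $\bar\tau>0$ and integers $N,M\ge1$. We consider the nominal data $(\tau A^0,B)$, with parameters in
\[
\Pi=\{(\tau,B)\in\R\times\R^{nK}:0<\tau\le\bar\tau,\ \|B\|\le M\}.
\]
Let $\Sigma$ be the set $\Sigma_N$ of the matrices $\bar\tau A_j^0$, assumed nonempty. For all parameters in $\Pi$ we have $\Sigma\subset\mathcal S$, and every factor $u$ of $\Sigma$ satisfies $\|A_u\|\le C\lambda^{|u|}$ with $\lambda=2^{-1/N}$. The function $f$ is jointly continuous on $\Sigma\times\Pi$.

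For a factor $w$ of $\Sigma$, let $[w]$ be the set of pasts in $\Sigma$ that begin with $w$, and let $I(w)=[\min_{[w]}f,\max_{[w]}f]$. A \emph{fork of type $(s,m)$} is a pair $(uv,uv')$ of factors of $\Sigma$ with $|u|=s\ge0$, $|v|=|v'|=m\ge1$ and $v_1\ne v_1'$. It is \emph{tied} if $I(uv)\cap I(uv')\ne\emptyset$.

The common word $u$ shrinks and distorts the difference between the two branches. The next bound is nevertheless independent of $u$.

\begin{lemma}\label{lem:tie}
There are $C,\beta>0$ such that, for every fork of any type $(s,m)$, the parameters in $\Pi$ for which it is tied have Lebesgue measure at most $Ce^{-\beta m}$.
\end{lemma}
\begin{proof}
All constants below are independent of the fork, and we may assume that $m$ is large. Choose $\eta=C\lambda^m$ so that $A_vR_c$ and $A_{v'}R_c$ lie in $\eta\Ball$ for all $c\in\Sigma$. Put $z=\pi_{uv}$ and $d=\pi_{v'}-\pi_v$. These vectors are uniformly bounded, and $\pi_{uv'}=z+A_ud$. Define
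\[
t=\max g(\pi_{uv}+E_{uv}+\eta A_u\Ball),\qquad t'=\max g(\pi_{uv'}+E_{uv'}+\eta A_u\Ball).
\]
By symmetry between $v$ and $v'$, it suffices to estimate the relatively closed set of parameters where the fork is tied and $t\le t'$.

\emph{Step 1: for fixed $(\tau,z)$, such a tie confines $d$ to a set of measure at most $C\eta$.}
The level $t$ and the convex function $\psi(\xi)=\max g(z+E_{uv'}+A_u\xi)$ depend only on $(\tau,z)$. Since $A_u$ is invertible, a local maximum of $\psi$ would give one of $g$. So $\psi$ has none.

By \eqref{eq:R}, $f\le t$ on $[uv]$, and each value of $f$ on $[uv']$ is a value of $\psi$ on $d+\eta\Ball$. The tie therefore gives a point of this ball where $\psi\le t$. The maximum of $\psi$ on the ball is $t'\ge t$. Hence $\psi(\xi)=t$ for some $\xi\in d+\eta\Ball$. As $\xi$ is not a local maximum, it lies on the boundary of the convex set $D=\{\psi\le t\}$.

Let $y$ be an outward unit normal to $D$ at $\xi$. Choose a signed coordinate vector $e$ with $y^\top e\ge n^{-1/2}$. Then $d$ belongs to the convex set $D+\eta\Ball$, while $d+3\sqrt n\,\eta e$ does not. On any line parallel to $e$, the points with these two properties have length at most $3\sqrt n\,\eta$. There are $2n$ choices of $e$, and $d$ is bounded, so Step 1 follows.

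\emph{Step 2: the vectors $z$ and $d$ can be varied independently.}
For fixed $\tau$, the map $G:B\mapsto(z,d)$ is linear, with bounded entries. Let $j=v'_1$, let $\Psi(\tau)$ be the matrix coefficient of $B_j$ in $d$, and let $\phi=\det\Psi$. Since $v_1\ne j$, we have $\Psi(0)=I$.

Substitute $B_i=(I-A_i)\xi$ for $i\ne j$ and $B_j=(I-A_j)\xi+\zeta$, with $\xi,\zeta\in\R^n$. The contribution of $\xi$ to any $\pi_w$ telescopes to $(I-A_w)\xi$. Hence
\[
\begin{bmatrix}z\\ d\end{bmatrix}=
\begin{bmatrix}I-A_{uv}&*\\ A_v-A_{v'}&\Psi(\tau)\end{bmatrix}
\begin{bmatrix}\xi\\ \zeta\end{bmatrix},
\]
where $*$ is a bounded block. The determinant of this matrix differs from $\phi(\tau)$ by at most $C\eta$. If $|\phi(\tau)|\ge\eta^{1/2}$, the Cauchy--Binet formula shows that some $2n\times2n$ minor of $G$ has modulus at least $\eta^{1/2}/C$. Replace the corresponding $2n$ coordinates of $B$ by $(z,d)$. By Step 1 and Fubini's theorem, the vectors $B$ under consideration have measure at most $C\eta^{-1/2}\eta=C\eta^{1/2}$.

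\emph{Step 3: $\phi$ is rarely small.}
The polynomial $\phi$ satisfies $\phi(0)=1$. It is bounded by a constant $C_1>1$ on the complex disc $|\tau|\le\bar\tau\lambda^{-1/2}$, because $\|A_w\|\le C\lambda^{|w|/2}$ there for all factors $w$ of $\Sigma$. By Jensen's formula, it has at most $q$ zeros $\tau_i$ in the disc $|\tau|<r:=\bar\tau\lambda^{-1/4}$, for a constant $q\ge1$.

Divide $\phi$ by the Blaschke product of these zeros for that disc. The quotient $\tilde\phi$ has no zeros in the disc, and satisfies $|\tilde\phi|\le C_1$ and $|\tilde\phi(0)|\ge1$. Harnack's inequality for $\log(C_1/|\tilde\phi|)$ gives $|\tilde\phi|\ge1/C$ for $|\tau|\le\bar\tau$. Hence $|\phi(\tau)|\ge C^{-1}\prod_i\big(|\tau-\tau_i|/(2r)\big)$ there. So the set of $\tau\in(0,\bar\tau]$ with $|\phi(\tau)|<\eta^{1/2}$ has length at most $C\eta^{1/(2q)}$.

The total measure is at most $C\eta^{1/(2q)}$, which concludes the proof.
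\end{proof}

Forks may be far more numerous than $e^{\beta m}$, so Lemma~\ref{lem:tie} does not exclude ties. It does limit their number, in all subshifts at once. This matters because $X$ depends on the parameters.

\begin{lemma}\label{lem:count}
Almost every parameter in $\Pi$ has the following property. For every subshift $Y\subset\Sigma$ and every $H>\ent Y$, there is $C$ such that the number $Q_{s,m}(Y)$ of tied forks of type $(s,m)$ made of factors of $Y$ satisfies
\begin{equation}\label{eq:count}
Q_{s,m}(Y)\le Ce^{Hs+(2H-\beta)m}\qquad\text{for all }s\ge0,\ m\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
First let $Y$ be of finite type and $H$ rational, and take $H'$ with $\ent Y<H'<H$. There are at most $Ce^{H'(s+2m)}$ forks of type $(s,m)$ made of factors of $Y$. By Lemma~\ref{lem:tie}, the sum $\sum_{s,m}Q_{s,m}(Y)e^{-Hs-(2H-\beta)m}$ is integrable over $\Pi$, hence finite almost everywhere. There are countably many such pairs $(Y,H)$, so one null set serves for all.

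For a general $Y$ and $r\ge N$, let $Y_r$ consist of the pasts whose factors of length $r$ are factors of $Y$. Then $Y\subset Y_r\subset\Sigma$, and $Y_r$ is of finite type. Cutting its factors into blocks of length $r$ shows that $\ent Y_r\to\ent Y$. Apply the first case to $Y_r$ with $r$ large, and to a rational number between $\ent Y_r$ and $H$.
\end{proof}

\subsection{Structure of the optimal set}
In this subsection, we fix a parameter in $\Pi$ that has the property of Lemma~\ref{lem:count}, satisfies Assumption~\ref{ass}, and is such that $X\subset\Sigma$.

A factor $w$ of $X$ is \emph{critical} if $f(b)\ge J^*$ for some $b\in[w]$. Since $f\le J^*$ on $X$, a critical word satisfies $J^*\in I(w)$. Therefore two distinct critical words of equal length form a tied fork. On the other hand, optimality forces every repetition to produce a critical word.

\begin{lemma}\label{lem:close}
Let $c\in X$, $q\ge1$ and $r\ge N$ satisfy $c_{q+1..q+r}=c_{1..r}$. Then $c_{k+1..q+r}$ is critical for some $0\le k<q$.
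\end{lemma}
\begin{proof}
The word $c_{1..q+r}$ has period $q$, so the periodic past $b=(c_{1..q})^\infty$ begins with it. Every factor of $b$ of length $N$ occurs in this word, so $b\in\Sigma$. Hence $F(b)\ge J^*$, that is, $f(T^kb)\ge J^*$ for some $0\le k<q$. The past $T^kb$ begins with $c_{k+1..q+r}$.
\end{proof}

\begin{lemma}\label{lem:entropy}
The optimal set satisfies $\ent X=0$.
\end{lemma}
\begin{proof}
Let $H_0=\ent X$, and let $\Gamma_k$ be the number of critical words of length $k$. For every $H>H_0$, inequality \eqref{eq:count} gives
\[
\Gamma_k(\Gamma_k-1)\le\sum_{m=1}^kQ_{k-m,m}(X)\le Ck\,e^{\max(H,\,2H-\beta)k}.
\]
So the exponential growth rate of $\Gamma_k$ is at most $H_1=\max(H_0/2,\,H_0-\beta/2)$. Take any $H'>H_1$, and choose $r\ge N$ such that
\begin{equation}\label{eq:half}
\sum_{k>r}\Gamma_ke^{-H'k}\le\tfrac12 .
\end{equation}

Let $c\in X$. Call a position $l$ \emph{repeated} if $l>r$ and $c_{l-r+1..l}=c_{i+1..i+r}$ for some $0\le i<l-r$. At most $r_0=r+K^r$ positions are not repeated. If $l$ is repeated, Lemma~\ref{lem:close} applied to $T^ic$ shows that $c_{1..l}$ ends with a critical word of length greater than $r$.

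Now dismantle a prefix of $c$ from the right. Remove such a critical word when the last position is repeated, and remove one letter otherwise. This writes every factor of $X$ as a concatenation of critical words longer than $r$ and at most $r_0$ single letters. If there are $i$ single letters, they separate $i+1$ possibly empty runs of critical words. Summing a geometric series for each run, \eqref{eq:half} yields
\[
\sum_{w\text{ factor of }X}e^{-H'|w|}\le\sum_{i=0}^{r_0}K^i2^{i+1}<\infty .
\]
Thus $H_0\le H'$. Letting $H'\downarrow H_1$ gives $H_0\le\max(H_0/2,\,H_0-\beta/2)$, which forces $H_0=0$.
\end{proof}

The next proof uses the theorem of Fine and Wilf \cite{fine}: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

\begin{lemma}\label{lem:lock}
The nominal data are locked.
\end{lemma}
\begin{proof}
Choose $a\in X$ maximizing $f$. Then $f(a)=J^*$, and all prefixes of $a$ are critical. For $c\in X\setminus\{a\}$, let $s(c)$ be the length of the longest common prefix of $c$ and $a$.

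By Lemma~\ref{lem:entropy}, we may use \eqref{eq:count} with $Y=X$ and $H<\beta/10$. So there is $m_1\ge1$ such that $Q_{s,m}(X)=0$ whenever $m\ge m_1$ and $s\le8m$. Comparing $c$ with $a$, we obtain
\begin{equation}\label{eq:sep}
c_{1..s(c)+m}\ \text{ is not critical if }\ m\ge\max(m_1,\,s(c)/8).
\end{equation}
In particular, $f<J^*$ on $X\setminus\{a\}$. The maximum of $f$ on any subshift of $X$ is $J^*$. Hence every subshift of $X$ contains $a$.

\emph{Step 1: a choice of scale.}
Suppose, for a contradiction, that $s(\cdot)$ is unbounded. Call a value $s$ of this function \emph{regular} if every period $p\le s/8$ of $a_{1..\lceil s/2\rceil}$ is also a period of $a_{1..s+1}$. We show that there are arbitrarily large regular values.

Let $s$ be a value that is not regular, with offending period $p$. The longest prefix of $a$ with period $p$ has a length $\ell$ with $s/2\le\ell\le s$. Then $s':=s(T^pa)=\ell-p\ge3s/8$, and $p\le s'/3$. Let $p'\le s'/8$ be a period of $a_{1..\lceil s'/2\rceil}$. As $p+p'\le s'/2$, this word has period $\gcd(p,p')$. It contains $a_{1..p}$, so $a_{1..\ell}$ also has period $\gcd(p,p')$, and hence period $p'$. Since $\ell\ge s'+1$, the value $s'$ is regular.

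\emph{Step 2: closing at that scale.}
Take a regular value $s=s(c)\ge\max(N,8m_1)$. The orbit closure of $Tc$ contains $a$, so there is a least $q\ge1$ such that $T^qc$ begins with $a_{1..s}$. Apply Lemma~\ref{lem:close} with $r=s$. It gives $0\le k<q$ such that, with $b=T^kc$ and $p=q-k$, the word $b_{1..p+s}$ is critical.

By the choice of $c$ and $q$, we have $b\ne a$ and $s(b)\le s$. Then \eqref{eq:sep} implies $p+s-s(b)<s/8$. So $p<s/8$ and $s(b)>7s/8$. Now
\[
b_{1..s(b)}=a_{1..s(b)},\qquad b_{p+1..p+s}=a_{1..s}.
\]
These identities show that $a_{1..s(b)}$ has period $p$. By regularity, so does $a_{1..s+1}$. Consequently $b_i=a_{i-p}=a_i$ for $p<i\le s+1$, while $b_i=a_i$ for $i\le p$. This contradicts $s(b)\le s$.

\emph{Step 3: conclusion.}
Thus $s(\cdot)$ is bounded, that is, $a$ is isolated in $X$. Every orbit closure in $X$ contains $a$, so every orbit in $X$ reaches $a$. Applied to $Ta$, this shows that $a$ is periodic. The relatively open sets $\{c\in X:T^ic=a\}$ cover the compact set $X$, so those with $i\le L$ cover it for some $L$. Then $T^LX$ lies in the orbit of $a$.
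\end{proof}

\subsection{Main result}
It remains to pass from sequences to feedback. For given data in $\mathcal P$, fix a radius $M_0$ as follows. Under (S), choose it so that, for all nearby data and all small $\varepsilon$, the ball $M_0\Ball$ contains all the sets $R_c$ and is ultimately entered for good by all solutions from a given $x_0$, uniformly in the switching and the uncertainty. Otherwise, choose it so that $\{g\le J^*+1\}\subset M_0\Ball$.

A word $w$ of length $m$ is \emph{$\theta$-safe} if there are nonempty sets $Z_0,\dots,Z_m\subset M_0\Ball\cap\{g\le J^*+\theta\}$ such that
\begin{equation}\label{eq:safe}
A_{w_i}Z_i+B_{w_i}+W_{w_i}\subset Z_{i-1}+\theta\Ball,\qquad i=1,\dots,m.
\end{equation}

\begin{lemma}\label{lem:safe}
Let the data be locked, with past $a$, cycle $\nu$ and integer $L$. There are $\theta\in(0,1]$ and $m_0>L+N_\nu$ such that, for every $\theta$-safe word $w$ of length $m_0$, the word $w_{L+1..L+N_\nu+1}$ is a factor of $a$.
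\end{lemma}
\begin{proof}
Otherwise, for every large $m$ some $(1/m)$-safe word of length $m$ fails the conclusion. Pick a point in each of its sets $Z_i$. Along a diagonal subsequence, the words converge to a past $c$, and for each $i$ the points converge to some $\xi_i\in M_0\Ball$. Iterating \eqref{eq:safe} $k$ times and passing to the limit gives
\[
\pi_u+E_u+A_u\xi_{i+k}\subset M_0\Ball\cap\{g\le J^*\},\qquad u=c_{i+1..i+k}.
\]
By Lemma~\ref{lem:contract}, $c\in\mathcal S$. Letting $k\to\infty$ gives $f(T^ic)\le J^*$ for all $i$, so $c\in X$. Then $T^Lc$ is a shift of $a$, a contradiction.
\end{proof}

\begin{theorem}\label{th:main}
Fix nonempty compact sets $W_j$ and a convex criterion $g$ that is not constant on any ball. The locked data form an open subset of full Lebesgue measure of the set $\mathcal P$ defined by Assumption~\ref{ass}. More precisely, for any invertible $A^0_1,\dots,A^0_K$, the data $(\tau A^0,B)$ are locked for almost every $(\tau,B)$, $\tau>0$, for which they belong to $\mathcal P$.

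If the data are locked on $\nu$, there are $\gamma,\varepsilon_0>0$ and an integer $h_0$ such that, for every delay $h\ge h_0$ and every uncertainty $\varepsilon_0$-close to $W$, the following statements hold.
\begin{enumerate}[label=(\alph*)]
\item The robust limit cycle of $\nu$ is optimal among all causal controllers: $J_h=J(\nu)$.
\item Let $J(\kappa)\le J(\nu)+\gamma$. Then, for each initial condition, there is a time after which the switching signal of every closed-loop solution is a shift of $\nu$. Moreover, $J(\kappa)=J(\nu)$.
\end{enumerate}
If (S) holds and all $W_j=\{0\}$, one can take $h_0=0$.
\end{theorem}
\begin{proof}
We use twice the following observation: if all factors of length $N_\nu+1$ of a sequence occur in a given $N_\nu$-periodic sequence, then it is a shift of that sequence.

\emph{Openness.} Let the data be locked, and take $\theta,m_0$ from Lemma~\ref{lem:safe}. For nearby data, $\nu$ remains stable and its value is at most $J^*+\theta$. Let $c$ belong to the optimal set of the nearby data. The sets $Z_i=R_{T^ic}$, computed for the nearby data, show that every factor of $c$ is $\theta$-safe for the original data. By Lemma~\ref{lem:safe} and the observation, $T^Lc$ is a shift of $a$. So the nearby data are locked.

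\emph{Full measure.} Fix invertible $A^0_j$. Discard the null sets of Lemma~\ref{lem:count} for all rational $\bar\tau$ and all $N,M$. Let $(\tau,B)$ be a remaining parameter with $(\tau A^0,B)\in\mathcal P$. By Lemma~\ref{lem:contract}, after doubling the length, there is $N$ such that $\|A_u\|\le1/4$ for all factors $u$ of $X$ of length $N$. For a rational $\bar\tau>\tau$ close to $\tau$ and $M\ge\|B\|$, the set $\Sigma$ of Section~\ref{sec:ties} therefore contains $X$. By Lemma~\ref{lem:lock}, the data are locked.

The set of unlocked data in $\mathcal P$ is Borel. By Fubini's theorem, its preimage under $(\tau,A^0,B)\mapsto(\tau A^0,B)$ is null. Some section of this preimage at fixed $\tau>0$ is then null, and so is the set itself.

\emph{Statements (a) and (b).} Set $h_0=m_0-1$ and $\gamma=\theta/3$. Take $\varepsilon_0$ small enough for Section~\ref{sec:cycles} and the choice of $M_0$ to apply, and such that $\varepsilon_0(M_0+1)\le\theta$ and $J(\nu)\le J^*+\theta/3$.

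Suppose that $J(\kappa)\le J(\nu)+\gamma$, and fix an initial condition. Since $J(\kappa)<J^*+\theta$, there is $k_0$ such that all solutions lie in $M_0\Ball\cap\{g\le J^*+\theta\}$ from time $k_0$ on. Fix a solution up to a time $k\ge k_0$. As $h\ge m_0-1$, the modes $\sigma_k,\dots,\sigma_{k+m_0-1}$ are the same for all its continuations. Let $Z_{m_0-i}$ be the set of values of $x_{k+i}$ over these continuations. Every element of $\{0\}\times W_j$ is within $\varepsilon_0$ of $\mathcal U_j$, so these sets satisfy \eqref{eq:safe} for the word $\sigma_{k+m_0-1}\cdots\sigma_k$. By Lemma~\ref{lem:safe} and the observation, every solution follows a shift of $\nu$ from time $k_1=k_0+m_0$ on.

The states at time $k_1$ are bounded, so the upper limit in \eqref{eq:J} is at most $J(\nu)$. Conversely, fix a solution up to time $k_1+N_\nu$. This fixes the phase of $\nu$, so all continuations share one switching signal. Their reachable sets converge to the sets $\mathcal L_i$, and the upper limit is at least $J(\nu)$. This proves (b). Statement (a) follows, since the open-loop controller achieves $J(\nu)$.

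Finally, if all $W_j=\{0\}$, the singletons $Z_{m_0-i}=\{x_{k+i}\}$ along one solution already satisfy \eqref{eq:safe}. No condition on $h$ is then needed.
\end{proof}

\begin{remark}
Let $g$ be the distance to a reference in any norm, and let no $W_j$ be a single point. By Remark~\ref{rem:generic}, Theorem~\ref{th:main} applies to almost every system that has a stable cycle. The statement in $(\tau,B)$ also covers structured matrices, for instance modes that share the same invertible state matrix.
\end{remark}

\begin{remark}
Optimality over all periods has a finite certificate. Let $\varepsilon=0$, take a stable cycle $\nu$, and replace $J^*$ by $J(\nu)$ in the definitions of $M_0$ and of safety. Deciding whether a word is $0$-safe is a convex feasibility problem in one initial point. Suppose that, for some $L$ and $m_0>L+N_\nu$, all $0$-safe words of length $m_0$ pass the test of Lemma~\ref{lem:safe}. The factors of $X$ are $0$-safe, so the data are locked on $\nu$. Conversely, by Lemma~\ref{lem:safe}, an enumeration of $(\nu,L,m_0)$ finds such a certificate for all locked data. We obtain no bound on its size.
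\end{remark}

\subsection{Consequences for predictive control}
Let $\chi_k$ be the nominal prediction of $x_{k+h}$, obtained from $x_k$ by applying the modes $\sigma_k,\dots,\sigma_{k+h-1}$ with $\delta A=0$ and $\delta B=0$. A \emph{static predictive law} has the form $\sigma_{k+h}=\varphi(\chi_k)$, for some map $\varphi:\R^n\to\K$. An example is
\begin{equation}\label{eq:min}
\sigma_{k+h}=\nu(i),\qquad i\in\operatorname*{argmin}_{1\le l\le N_\nu}\|\chi_k-\rho_l\|_{P_l},
\end{equation}
which is the law of \cite{serieye} for $h=0$ and that of \cite{portilla} for $h=1$.

\begin{theorem}\label{th:pred}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that (S) holds, all $W_j=\{0\}$, and the data are locked on $\nu$. Fix a solution of \eqref{eq:lmi}. There is $\varepsilon_1>0$ such that the law \eqref{eq:min} attains $J_h$ for every $h\ge0$ and every uncertainty $\varepsilon_1$-close to $W$.
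\item Suppose that $g$ has bounded sublevel sets, $\varepsilon=0$, and each $W_j$ contains $0$ in its interior. Let each $A_j$ have spectral radius at least $\alpha>1$, and let $U_j$ be its invariant subspace for the eigenvalues of modulus greater than $1$. Suppose that each mode has an equilibrium $e_j=A_je_j+B_j$, and that the spaces $e_j+U_j$ have a common point. Then there is $c_0>0$ such that, for all large $h$, every static predictive law $\kappa$ satisfies $J(\kappa)\ge c_0\alpha^h$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The prediction obeys
\[
\chi_{k+1}=A_{\sigma_{k+h}}\chi_k+B_{\sigma_{k+h}}+A_{\sigma_{k+h}}\cdots A_{\sigma_{k+1}}(\delta A_kx_k+\delta B_k).
\]
Under (S), products decay exponentially and $x_k$ ultimately lies in $M_0\Ball$. So the last term and the error $x_{k+h}-\chi_k$ ultimately have norm at most $C\varepsilon_1$, with $C$ independent of $h$. By \eqref{eq:lmi} and \eqref{eq:min}, the Lyapunov function $V(\chi)=\min_l\|\chi-\rho_l\|_{P_l}$ of \cite{serieye} ultimately satisfies $V(\chi_{k+1})\le\lambda_0V(\chi_k)+C\varepsilon_1$, with $\lambda_0<1$. Hence $x_k$ is ultimately within $C\varepsilon_1$ of the points $\rho_l$, uniformly in the uncertainty. For small $\varepsilon_1$ this gives $J(\kappa)\le J(\nu)+\gamma$, and Theorem~\ref{th:main} yields $J(\kappa)=J(\nu)=J_h$.

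(b) Let $z$ be the common point and let $j=\varphi(z)$. Define
\[
x^*=e_j+(A_j|_{U_j})^{-h}(z-e_j),\qquad \omega^*=(I-A_j)(x^*-e_j).
\]
As $h\to\infty$, we have $x^*-e_j\to0$ and $\omega^*\to0$, whichever mode $j$ is. So there is $r>0$, independent of $h$ and $\varphi$, such that $\omega^*+r\Ball\subset W_j$ for all large $h$.

Start from $x_0=x^*$ with $\sigma_0=\dots=\sigma_{h-1}=j$, and apply $\delta B_k=\omega^*$. Then $x_k=x^*$, $\chi_k=z$ and $\sigma_k=j$ for all $k$. Now add $\omega\in r\Ball$ to the disturbance at one arbitrarily late time $k$. The modes up to time $k+h$ are unaffected, so $x_{k+h+1}=x^*+A_j^h\omega$. A suitable $\omega$ gives $\|A_j^h\omega\|\ge r\alpha^h$. A convex function with bounded sublevel sets grows at least linearly, and the claim follows.
\end{proof}

\begin{remark}
Take $n=K=2$, with $A_1$ near $\operatorname{diag}(2,1/4)$, $A_2$ near $\operatorname{diag}(1/4,2)$, and any $B$. The two unstable lines intersect, and $A_2A_1$ is near $I/2$. For $g$ and $W$ as in Theorem~\ref{th:pred}(b), this open set of data satisfies both (U) and the hypotheses of that statement. For almost every system in it, $J_h$ is eventually constant, while the best static predictive law deteriorates exponentially, even if it is redesigned for each delay.
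\end{remark}

\section{Illustrative example}\label{sec:example}
Consider the scalar system with $A_1=A_2=1/2$, $B_1=-1/4$, $B_2=1/4$, $W_j=[-1/4,1/4]$ and $\varepsilon=0$.

First let $g(x)=|x|$. The cycle $\nu=\{1,2\}$ has nominal points $\pm1/6$, and $J(\nu)=1/6+1/2=2/3$. Put $\zeta_k=\chi_k/2+B_{\sigma_{k+h}}$, so that $\chi_{k+1}=\zeta_k+2^{-h}\delta B_k$. Given a solution up to time $k$, the state $x_{k+h+1}$ ranges over the interval with center $\zeta_k$ and radius $1/2-2^{-h-2}$.

Choosing $B_{\sigma_{k+h}}$ with sign opposite to that of $\chi_k$ ultimately gives $|\zeta_k|\le1/4$. Suppose that a controller ultimately keeps $|\zeta_k|<1/4$ on all solutions. Then ultimately $0<|\chi_k|<1/2$, and both $B_{\sigma_{k+h}}$ and $\zeta_k$ have sign opposite to that of $\chi_k$. The possible values of $\chi_{k+1}$ fill an interval around $\zeta_k$ that avoids $0$, so they have the sign of $\zeta_k$. The modes therefore alternate, and the value is $2/3$. It follows that
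\[
J_h=\min\big(\tfrac23,\ \tfrac34-2^{-h-2}\big).
\]
Thus $J_0=1/2$, $J_1=5/8$, and $J_h=2/3$ for all $h\ge2$. Since the value of a cycle does not depend on $h$, no cycle does better than $2/3$. Feedback beats every cycle for $h\le1$, and brings no gain from $h=2$ on.

Next let $g(x)=|x-x_r|$. The nominal state generated by a past $a$ is $\sum_{i\ge1}(a_i-1)2^{-i}-1/2$, and $T$ acts on this binary sum as the doubling map of the circle. By a theorem of Bullett and Sentenac \cite{bullett}, every closed semicircle contains exactly one minimal invariant set of this map, and for some semicircles this set is infinite. Such a semicircle contains no periodic orbit. In particular it omits $0$, so it is an interval in $(0,1)$. Choose $x_r$ so that its center is $x_r+1/2$.

An aperiodic open-loop sequence that runs backward through the minimal set then achieves at most $1/4+1/2=3/4$. Every cycle leaves the interval, so it has $J(\nu)>3/4$. For these data no limit cycle is optimal, whatever the delay. The words ``almost every'' in Theorem~\ref{th:main} are therefore necessary.

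\section{Conclusions}
For almost every switched affine system satisfying Assumption~\ref{ass}, the smallest attractor under additive uncertainty and a long input delay is a unique robust limit cycle, and nearly optimal controllers must follow it. With small uncertainties and modes that are stable under arbitrary switching, this holds at every delay, and the min-switching predictive law is exactly optimal. With unstable modes, static predictive laws can be exponentially worse than the optimal cycle. The admissible uncertainty on the state matrices is small and is not quantified here. Whether the optimality of limit cycles extends to large polytopic uncertainties on these matrices remains open.

\end{document}
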